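\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The optimal FPTAS exponent under SETH for minimizing the total weighted
completion time on a single machine with equal non-renewable resource
requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single machine whose jobs all consume the same amount of one
non-renewable resource. The resource is supplied at $q$ known dates, and the
objective is the total weighted completion time. For constant $q$, Gy\"orgyi and
Kis gave an FPTAS whose running time bound grows as $(1/\eps)^{3q}$. They also
proved NP-hardness for unit weights and two supplies, provided that the jobs have
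a high-multiplicity encoding.

We determine how far the exponent of $1/\eps$ can be lowered. Under the Strong
Exponential Time Hypothesis (SETH), for every fixed $q\ge2$ and $\delta>0$, no
approximation scheme runs in time $|I|^{O(1)}(1/\eps)^{q-1-\delta}$, even for unit
weights. Here $|I|$ is the input size. We match this bound by an FPTAS for
arbitrary weights with running time $|I|^{O(q)}(1/\eps)^{q-1}$. Our reduction
also shows that the problem with unit weights and two supplies is NP-hard
without high-multiplicity encoding.
\end{abstract}

\section{Introduction}\label{sec:intro}

When jobs consume a material that is delivered over time, a machine may have to
wait although there is work to do. The simplest situation of this kind arises
when every job needs the same amount of material. The deliveries then limit how
many jobs can start by each date, but not which ones. \citet{GK20} showed that,
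for a constant number of deliveries, the minimum total weighted completion time
can be approximated within a factor of $1+\eps$ in time polynomial in the input
size and in $1/\eps$. In this paper we ask how the cost of accuracy grows with
the number of deliveries. Under SETH, each delivery after the first one raises
the best exponent of $1/\eps$ by exactly one.

Formally, $n$ jobs are to be processed on one machine without preemption. Job $j$
has a processing time $p_j$, a weight $w_j$ and a resource requirement $a_j$.
Quantities $\tilde b_1,\dots,\tilde b_q$ of the resource arrive at the dates
$0=u_1<u_2<\dots<u_q$, and together they suffice for all the jobs. Apart from
$u_1$, all data are positive integers. A schedule is \emph{feasible} if the jobs
do not overlap and, for each time $t$, the jobs started by $t$ require no more
than what has arrived by $t$. We minimize $\sum_j w_jC_j$, where $C_j$ is the
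completion time of job $j$. Throughout the paper all requirements have a common
value $\bar a$, and $q\geq2$.

\subsection{Terminology}\label{sec:terminology}

In the three-field notation our problem is $1|nr=1,a_j=\bar a|\sum w_jC_j$. We
use the \emph{normal encoding}, which lists the jobs one by one and writes the
numbers in binary. The \emph{high-multiplicity encoding} ($hme$) lists each class
of identical jobs once, with its cardinality, so it can describe exponentially
many jobs.

An \emph{approximation scheme} receives an instance $I$ and a number
$0<\eps\le1$. It returns a feasible schedule whose value is at most $1+\eps$ times
the optimum. For a fixed $q$, we call it an \emph{FPTAS with exponent $\kappa$} if
it runs in time $|I|^{O(1)}(1/\eps)^\kappa$. The degree of the polynomial in $|I|$
may depend on $q$.

The \emph{Exponential Time Hypothesis} (ETH) states that, for some $c>0$, 3-SAT
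with $N$ variables cannot be solved in time $O(2^{cN})$. The \emph{Strong
Exponential Time Hypothesis} (SETH) states that for every $c<1$ there is a $k$
such that $k$-SAT cannot be solved in time $O(2^{cN})$; see \citet{IP01}.

\subsection{Main results}\label{sec:results}

The hardness proof of \citet{GK20} for two supplies uses exponentially many
identical jobs. Our first result shows that they are not needed.

\begin{theorem}\label{thm:np}
For every fixed $q\ge2$, the problem $1|nr=1,a_j=1|\sum C_j$ with $q$ supplies is
NP-hard under the normal encoding.
\end{theorem}

The reduction spreads the digits of a SUBSET SUM instance evenly over $q-1$
supply periods. This leads to our main lower bound, in which $M$ denotes the
largest number in the input.

\begin{theorem}\label{thm:seth}
Assume SETH. For every fixed $q\ge2$ and $0<\delta<1$ there is an $\alpha>0$ such
that $1|nr=1,a_j=1|\sum C_j$ with $q$ supplies has
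\begin{enumerate}[(i)]
\item no approximation scheme with running time
$2^{\alpha n}|I|^{O(1)}(1/\eps)^{q-1-\delta}$, and
\item no exact algorithm with running time
$2^{\alpha n}|I|^{O(1)}M^{q-1-\delta}$.
\end{enumerate}
\end{theorem}

The weaker hypothesis already forces the exponent to grow linearly with $q$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that, for every fixed $q\ge2$, the
problem $1|nr=1,a_j=1|\sum C_j$ with $q$ supplies has no FPTAS with exponent
$c(q-1)$.
\end{theorem}

Finally, we show that the bound of Theorem~\ref{thm:seth} is attained, even with
arbitrary weights.

\begin{theorem}\label{thm:fptas}
The problem $1|nr=1,a_j=\bar a|\sum w_jC_j$ has an approximation scheme with
running time $|I|^{O(q)}(1/\eps)^{q-1}$.
\end{theorem}

Thus, under SETH, the smallest possible exponent is $q-1$ for every fixed
$q\ge2$, both with and without weights. For unit weights the optimum is an
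integer not exceeding $n(n+1)M$. Theorem~\ref{thm:fptas} then gives an exact
algorithm with running time $|I|^{O(q)}M^{q-1}$, so part (ii) of
Theorem~\ref{thm:seth} is tight as well. Table~\ref{tab:results} compares these
results with earlier ones.

\begin{table}[ht]
\caption{Earlier and new results for $1|nr=1,a_j=\bar a|\sum w_jC_j$.}
\label{tab:results}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Supplies} & \textbf{Restriction} & \textbf{Result} & \textbf{Source}\\
\hline\hline
arbitrary & $w_j=1$ & strongly NP-hard & \citet{BKO24}\\
$q=2$ & $w_j=1$, $hme$ & NP-hard & \citet{GK20}\\
fixed $q\ge2$ & $w_j=1$ & NP-hard & Theorem~\ref{thm:np}\\
fixed $q\ge2$ & $w_j=1$ & exponent $\ge q-1$ (SETH) & Theorem~\ref{thm:seth}\\
fixed $q\ge2$ & $w_j=1$ & exponent $\Omega(q)$ (ETH) & Theorem~\ref{thm:eth}\\
\hline
arbitrary & $w_j=1$ & $3/2$-approximation & \citet{BKO24}\\
fixed $q\ge2$ & -- & FPTAS, exponent $3q$ & \citet{GK20}\\
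fixed $q\ge2$ & -- & FPTAS, exponent $q-1$ & Theorem~\ref{thm:fptas}\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Notation}\label{sec:notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$|I|$ & size of the instance in the normal encoding\\
$n_\ell$ & $\min\{n,\lfloor(\tilde b_1+\dots+\tilde b_\ell)/\bar a\rfloor\}$,
with $n_0=0$\\
$N_\ell$ & $n_\ell-n_{\ell-1}$, the number of jobs in block $\ell$\\
$P_\ell$, $W_\ell$ & total processing time and total weight of block $\ell$\\
$t_\ell$ & start time of block $\ell$\\
$\OPT$ & optimum value\\
$\chi_k$ & the $k$th unit vector\\
$[A]$ & $1$ if the statement $A$ holds, and $0$ otherwise\\
\hline
\end{tabular}
\end{center}

Given an order of the jobs, \emph{block} $\ell$ consists of the jobs in positions
$n_{\ell-1}+1,\dots,n_\ell$. It may be empty. The resource constraint says
precisely that no job of block $\ell$ starts before $u_\ell$. Hence the best
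schedule with the given order processes block $\ell$ without idle time from
$t_\ell$ on, where
\begin{equation}\label{eq:t}
t_1=0,\qquad t_\ell=\max\{u_\ell,\;t_{\ell-1}+P_{\ell-1}\}\quad(\ell=2,\dots,q).
\end{equation}
It suffices to consider such schedules. Their values are integers.

\section{Previous work}\label{sec:previous}

Without the resource constraint, it is optimal to process the jobs in
non-increasing order of $w_j/p_j$ \citep{Smith56}. With one resource and
arbitrary requirements the problem is strongly NP-hard \citep{Carlier84}, while
the case of two supplies has an FPTAS \citep{Kis15}. For weights proportional to
the requirements, \citet{HM22} gave a list scheduling algorithm with tight
ratio~3.

The work closest to ours is that of \citet{GK20}. Their FPTAS for equal
requirements assigns the jobs to the supply periods in Smith order, and so does
ours. It rounds $3q$ components of each state to $|I|^{O(1)}/\eps$ values apiece,
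which gives the exponent $3q$. They extended the scheme to high-multiplicity
input with a constant number of job classes. They also proved that the shortest
processing time order is a 2-approximation for unit weights. \citet{BKO24}
showed that the exact ratio of this order is $3/2$, and that
$1|nr=1,a_j=1|\sum C_j$ is strongly NP-hard. The number of supplies in their
reduction is unbounded.

Our lower bounds rest on the hardness of SUBSET SUM under SETH, due to
\citet{ABHS22}. \citet{BDW26} proved tight lower bounds for exact
pseudo-polynomial algorithms on parallel machines. They showed that SUBSET SUM
is equivalent to its vector version, and Lemma~\ref{lem:vectors} below is a form
of the direction that we need. They also introduced a grouped partition problem
as a source of scheduling lower bounds. We need a variant in which every bin
receives exactly one item of each group, and we give a short direct reduction
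to it. Using ties between positional weights to encode a partition problem is
familiar from scheduling with a maintenance period; see \citet{LL92}.

The usual way to turn a dynamic program into an FPTAS is to merge states with
nearly equal coordinates \citep{Woeginger00}. Our rule is different: each point
of a coarse grid keeps the state that minimizes its cost plus a multiple of its
squared distance from that point. This is inspired by the approximation of
convex bodies of \citet{Dudley74}, and by the related constructions of
$\eps$-kernels \citep{AHV04,Chan06}. There, too, a grid of mesh $\sqrt\eps$ gives
an error of order $\eps$.

\section{Problem $1|nr=1,a_j=1|\sum C_j$ is NP-hard for every fixed $q\ge2$}
\label{sec:np}

An instance of SUBSET SUM consists of positive integers $e_1,\dots,e_m$ and
$T\ge\max_ie_i$. The question is whether some of the $e_i$ sum to $T$. Fix
$q\ge2$, let $B$ be the smallest positive integer with $B^{q-1}>T$, and put
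\[
h=m(q-1),\qquad G=2h.
\]
We transform the instance in three steps, each of which takes polynomial time.

\begin{lemma}\label{lem:vectors}
One can construct vectors $v_1,\dots,v_G\in\{-B,\dots,B\}^{q-1}$ and
$\theta\in\{0,\dots,B-1\}^{q-1}$ such that the answer to the SUBSET SUM instance
is ``yes'' if and only if $\sum_{g\in H}v_g=\theta$ for some
$H\subseteq\{1,\dots,G\}$ with $|H|=h$.
\end{lemma}

\begin{proof}
Let $\theta$ be the vector of the base-$B$ digits of $T$, least significant digit
first. Take the $m$ digit vectors of $e_1,\dots,e_m$. For each $k=1,\dots,q-2$,
add $m$ copies of the \emph{carry vector} $\chi_{k+1}-B\chi_k$. This gives $h$
vectors, and we add $h$ zero vectors.

The linear map $v\mapsto\sum_kv_kB^{k-1}$ sends each digit vector to its number,
and the other vectors to $0$. So a set $H$ with the stated sum gives a solution
of SUBSET SUM.

Conversely, add up the numbers of a solution column by column. The carry $c_k$
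from column $k$ is at most $m$, and there is no carry from the last column. The
digit vectors of the solution, together with $c_k$ copies of the $k$th carry
vector for each $k$, sum to $\theta$. Zero vectors bring their number up to $h$.
\end{proof}

Next we represent each vector $v_g$ by a group of $q$ numbers. Selecting or
rejecting $v_g$ will correspond to two cyclic shifts of the group. Put
\[
X_1=2qBG,\qquad X_2=(qG+1)X_1,\qquad X_3=(q^2+1)X_2 .
\]
For $g=1,\dots,G$ and $i=1,\dots,q$ define
\[
y_{g,i}=qB+\sum_{k=i}^{q-1}v_{g,k},\qquad
p_{g,i}=y_{g,i}+iX_1+i^2X_2+gX_3 .
\]
Then $B\le y_{g,i}\le(2q-1)B$ and $gX_3<p_{g,i}<(g+1)X_3$. For
$\ell=1,\dots,q-1$ let
\[
D_\ell=\Big(\theta_\ell+\sum_{g=1}^Gy_{g,\ell+1}\Big)+h(2\ell+1)X_1
+h\big(\ell^2+(\ell+1)^2\big)X_2+\binom{G+1}{2}X_3 .
\]
We call permutations $\pi_1,\dots,\pi_G$ of $\{1,\dots,q\}$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
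\sum_{g=1}^Gp_{g,\pi_g(\ell)}=D_\ell\qquad(\ell=1,\dots,q-1).
\end{equation}

\begin{lemma}\label{lem:groups}
Balanced permutations exist if and only if $\sum_{g\in H}v_g=\theta$ for some set
$H$ with $|H|=h$.
\end{lemma}

\begin{proof}
Given $H$, let $\pi_g$ be the identity for $g\in H$. For $g\notin H$, let
$\pi_g(\ell)=\ell+1$ for $\ell<q$, and $\pi_g(q)=1$. Each kind of permutation
occurs $h$ times and $y_{g,\ell}-y_{g,\ell+1}=v_{g,\ell}$, so
(\ref{eq:balanced}) holds.

Conversely, assume (\ref{eq:balanced}) and fix $\ell<q$. The terms with $X_3$
cancel. Both $\sum_gy_{g,\pi_g(\ell)}$ and $\theta_\ell+\sum_gy_{g,\ell+1}$ lie in
$[0,X_1)$, and the coefficients of $X_1$ on both sides lie in $[0,qG]$. We may
therefore compare the remaining terms separately:
\begin{gather}
\sum_gy_{g,\pi_g(\ell)}=\theta_\ell+\sum_gy_{g,\ell+1},\label{eq:low}\\
\sum_g\pi_g(\ell)=h(2\ell+1),\qquad
\sum_g\pi_g(\ell)^2=h\big(\ell^2+(\ell+1)^2\big).\label{eq:high}
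\end{gather}
From (\ref{eq:high}) and $G=2h$ we obtain
\[
\sum_g\big(\pi_g(\ell)-\ell\big)\big(\pi_g(\ell)-\ell-1\big)=0.
\]
A product of two consecutive integers is non-negative, so
$\pi_g(\ell)\in\{\ell,\ell+1\}$ for every $g$. By the first equation of
(\ref{eq:high}), the set $H_\ell=\{g:\pi_g(\ell)=\ell\}$ has $h$ elements.

Let $\ell\le q-2$. If $g\notin H_\ell$, then $\pi_g(\ell)=\ell+1$, and hence
$g\notin H_{\ell+1}$. Thus $H_{\ell+1}\subseteq H_\ell$. As these sets have the
same size, they are all equal to one set $H$. Now (\ref{eq:low}) reads
$\sum_{g\in H}v_{g,\ell}=\theta_\ell$ for each $\ell<q$.
\end{proof}

We are ready to define the scheduling instance. It has a job $(g,i)$ of length
$p_{g,i}$ for each $g$ and $i$, and a job $0$ of length $p_0=(G+1)X_3$. All weights
and requirements are $1$. The supply dates are $u_1=0$ and
$u_{\ell+1}=u_\ell+D_\ell$. The supplied quantities, which are also the block
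sizes, are $N_1=\dots=N_{q-1}=G$ and $N_q=G+1$. Let
\[
V=\sum_{\ell=1}^qN_\ell u_\ell-u_q+p_0+\sum_{g=1}^G(G+2-g)\sum_{i=1}^qp_{g,i}.
\]

\begin{lemma}\label{lem:schedule}
We have $\OPT\ge V$, with equality if and only if balanced permutations exist.
\end{lemma}

\begin{proof}
Consider any order of the jobs. Let $r_j$ be the position of job $j$ in its block,
counted from the end, so that the last job of a block has $r_j=1$. Then
\[
\sum_jC_j=\sum_{\ell=1}^qN_\ell t_\ell+\sum_jr_jp_j .
\]
Since $t_\ell\ge u_\ell$ and $N_{\ell+1}\ge2$, equation (\ref{eq:t}) gives
\[
N_{\ell+1}(t_{\ell+1}-u_{\ell+1})\ge2\max\{0,P_\ell-D_\ell\}\ge P_\ell-D_\ell
\qquad(\ell<q).
\]
The second inequality is strict unless $P_\ell=D_\ell$. If $P_\ell=D_\ell$ for all
$\ell<q$, then every block starts at its supply date, and all these inequalities
are equations.

Let $\kappa_j=r_j+1$ for the jobs of the first $q-1$ blocks, and $\kappa_j=r_j$
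for those of the last block. Using $\sum_{\ell<q}D_\ell=u_q$, we get
\begin{equation}\label{eq:lagrange}
\sum_jC_j\ge\sum_{\ell=1}^qN_\ell u_\ell-u_q+\sum_j\kappa_jp_j ,
\end{equation}
with equality if and only if $P_\ell=D_\ell$ for all $\ell<q$.

Among the coefficients $\kappa_j$, the value $1$ occurs once, and each of
$2,\dots,G+1$ occurs once in every block. Consider all ways of distributing this
multiset of coefficients over the jobs. If $p_j>p_k$ and $\kappa_j>\kappa_k$,
exchanging the two coefficients strictly decreases $\sum_j\kappa_jp_j$. Job $0$ is
the longest job, and every job of group $g$ is shorter than every job of group
$g+1$. Hence the sum is minimal if and only if
\begin{equation}\label{eq:sorted}
\kappa_0=1\quad\text{and}\quad\kappa_{(g,i)}=G+2-g\ \text{ for all }g,i.
\end{equation}
In that case the right-hand side of (\ref{eq:lagrange}) equals $V$.

So every schedule has value at least $V$. A schedule of value $V$ satisfies
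(\ref{eq:sorted}), so each block contains one job of each group, and job $0$ is
in the last block. It also satisfies $P_\ell=D_\ell$ for $\ell<q$, and therefore
it defines balanced permutations. Conversely, given balanced permutations, put
job $(g,\pi_g(\ell))$ in the $g$th position of block $\ell$, and put job $0$ at the
very end. This schedule has value $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
The instance has $qG+1$ jobs, and it can be written down in the normal encoding
in polynomial time. By Lemmas~\ref{lem:vectors}--\ref{lem:schedule}, we have
$\OPT\le V$ if and only if the answer to the SUBSET SUM instance is ``yes''.
\end{proof}

\section{Running time lower bounds for $1|nr=1,a_j=1|\sum C_j$}\label{sec:lower}

In this section we prove Theorems~\ref{thm:seth} and~\ref{thm:eth}. We use the
following result.

\begin{lemma}[\citealp{ABHS22}]\label{lem:abhs}
Assume SETH. For every $\delta'>0$ there is an $\alpha'>0$ such that SUBSET SUM
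with $m$ numbers and target $T$ cannot be solved in time
$O(2^{\alpha'm}T^{1-\delta'})$.
\end{lemma}

Consider the instance of Section~\ref{sec:np}. Each of $X_1,X_2,X_3$ is $B$ times a
polynomial in $m$ and $q$, and $B\le2T^{1/(q-1)}$. So for fixed $q$,
\begin{equation}\label{eq:sizes}
n\le2q^2m,\qquad |I|\le(m+\log T)^{O(1)},\qquad
\max\{M,V+1\}\le m^{O(1)}\,T^{1/(q-1)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Put $\delta'=\delta/(2(q-1))$, take $\alpha'$ from Lemma~\ref{lem:abhs}, and let
$\alpha=\alpha'/(4q^2)$.

Suppose that a scheme as in (i) exists, and run it on the instance of
Section~\ref{sec:np} with $\eps=1/(V+1)$. If the answer to SUBSET SUM is ``yes'',
the returned schedule has value at most $(1+\eps)V<V+1$. Otherwise
$\OPT\ge V+1$. Thus the scheme decides SUBSET SUM. So does an exact algorithm as
in (ii). By (\ref{eq:sizes}), in both cases the total running time is at most
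\[
2^{\alpha'm/2}\,(m+\log T)^{O(1)}\,T^{1-2\delta'}
=O\big(2^{\alpha'm}T^{1-\delta'}\big).
\]
This contradicts Lemma~\ref{lem:abhs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
By ETH and the sparsification lemma \citep{IPZ01}, there is a $c_0>0$ such that
3-SAT cannot be solved in time $2^{c_0s}s^{O(1)}$, where $s$ is the number of
variables plus the number of clauses. The textbook reduction from 3-SAT to SUBSET
SUM \citep[Section~34.5.5]{CLRS09} gives $m=2s$ and $T<10^s$.

Let $c=c_0/4$. By (\ref{eq:sizes}) and the argument above, an FPTAS with exponent
$c(q-1)$ would solve these instances in time $s^{O(1)}T^{c}\le s^{O(1)}2^{c_0s}$, a
contradiction.
\end{proof}

\section{FPTAS with exponent $q-1$ for $1|nr=1,a_j=\bar a|\sum w_jC_j$}
\label{sec:fptas}

In this section we prove Theorem~\ref{thm:fptas}. Besides its cost and its block
sizes, a partial solution is described by $q-1$ processing time totals and $q-1$
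weight totals. Rounding each of them would give the exponent $2(q-1)$.

To halve this, we bound the objective near an optimal solution by a linear
function plus a quadratic error, and we use a grid of mesh about $\sqrt\eps$. The
maximum in (\ref{eq:t}) makes the objective non-smooth where a block ends at the
next supply date. Suppose that in the optimal solution the relative distance of
these two time points is about $\rho^2$. We will then need about
$1/(\rho\sqrt\eps)$ grid values for the corresponding processing time coordinate.
In return, the start of the next block is almost known, and about
$\rho/\sqrt\eps$ values suffice for its weight. The product is $1/\eps$ for every
$\rho$.

\subsection{Assignments and guessed parameters}\label{sec:guess}

Index the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$. By Smith's rule and
(\ref{eq:t}), we may process each block in index order. An \emph{assignment} $x$
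maps an initial segment $\{1,\dots,j\}$ of the jobs to the blocks $1,\dots,q$. Let
$P_\ell(x)$ and $W_\ell(x)$ be the totals of block $\ell$, and let
\[
Q(x)=\sum_{r\le k\le j:\ x(r)=x(k)}p_rw_k .
\]
The assignment is \emph{complete} if $j=n$ and each block $\ell$ has $N_\ell$ jobs.
Its value is then
\[
F(x)=Q(x)+\sum_{\ell=2}^qW_\ell(x)\,t_\ell(x).
\]

Let $Z=(u_q+\sum_jp_j)\sum_jw_j$, an upper bound on $\OPT$. The accuracy $1/(2Z)$
already forces an optimal solution, so we may assume $\eps\ge1/(2Z)$. By a
\emph{power of two} we mean $2^k$ with $k\in\mathbb Z$. Put
\[
L=n+\lceil\log_2\max_jp_j\rceil,
\]
and let $\eta$ be the largest power of two with
\begin{equation}\label{eq:eta}
162\,L^2nq\,\eta^2\le\eps .
\end{equation}

Fix an optimal complete assignment $x^*$, and mark its quantities by a star. For
$\ell=2,\dots,q$ define the \emph{slack}
\[
s_\ell=t^*_{\ell-1}+P^*_{\ell-1}-u_\ell .
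\]
Then $t_\ell^*=u_\ell+\max\{0,s_\ell\}$ and $|s_\ell|\le t_\ell^*$. The algorithm
guesses the following data:
\begin{enumerate}[1.]
\item the smallest power of two $U\ge\OPT$;
\item the set $K=\{\ell\in\{2,\dots,q\}:s_\ell>0\}$;
\item for each $\ell\ge2$, the smallest power of two $\tau_\ell\ge t^*_\ell$;
\item for each $\ell\ge2$, the smallest power of two $\rho_\ell\ge\eta$ with
$\rho_\ell^2\tau_\ell\ge|s_\ell|$.
\end{enumerate}
We have $U,\tau_\ell\in[1,2Z]$ and $\rho_\ell\in[\eta,1]$. There are $|I|^{O(q)}$
candidates in these ranges, and the algorithm tries all of them. Except when we
bound the running time, we assume that the guess is correct.

Divide all weights by $U$, so that $1/2<\OPT\le1$, and put
$\mu_\ell=\rho_\ell\tau_\ell$. We have $\tau_2\le\dots\le\tau_q$ and
\begin{equation}\label{eq:guess}
W^*_\ell\tau_\ell\le2,\qquad
\tfrac14(\rho_\ell^2-\eta^2)\tau_\ell\le|s_\ell|\le\rho_\ell^2\tau_\ell .
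\end{equation}
The first inequality holds because $W_\ell^*t_\ell^*\le\OPT$. The lower bound on
$|s_\ell|$ is trivial if $\rho_\ell=\eta$, and otherwise it follows from the
minimality of $\rho_\ell$.

An assignment is \emph{admissible} if $w_j\tau_\ell\le2$ for every job $j$ that it
places in a block $\ell\ge2$. By (\ref{eq:guess}), $x^*$ is admissible. Every
admissible assignment $x$ satisfies
\begin{equation}\label{eq:tail}
\sum_{k=\ell}^qW_k(x)\le2n/\tau_\ell\qquad(\ell=2,\dots,q).
\end{equation}

Finally, we replace the totals $P_\ell$ by the coordinates
\[
S_1(x)=0,\qquad S_\ell(x)=P_{\ell-1}(x)+[\ell-1\in K]\,S_{\ell-1}(x)
\quad(\ell=2,\dots,q).
\]
For $\omega\in\mathbb R^q$ and $\ell\geq2$, let
$\psi_\ell(\omega)=\omega_{\ell-1}-\omega_\ell$ if $\ell\in K$, and
$\psi_\ell(\omega)=\omega_{\ell-1}-\omega_q$ otherwise. If $x$ and $x'$ assign the
same jobs, then
\begin{equation}\label{eq:change}
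\sum_{\ell=1}^q\omega_\ell\big(P_\ell(x)-P_\ell(x')\big)
=\sum_{\ell=2}^q\psi_\ell(\omega)\big(S_\ell(x)-S_\ell(x')\big).
\end{equation}
Indeed, the differences on the left sum to zero, so we may subtract $\omega_q$
from every $\omega_\ell$. It remains to substitute
$P_{\ell-1}=S_\ell-[\ell-1\in K]S_{\ell-1}$.

\subsection{A quadratic upper bound}

For a complete assignment $y$, write $\Delta_\ell=S_\ell(y)-S_\ell(x^*)$ and
$\Omega_\ell=W_\ell(y)-W^*_\ell$, and define
\[
\lambda(y)=Q(y)-Q(x^*)+\sum_{\ell=2}^qt^*_\ell\Omega_\ell
+\sum_{\ell\in K}W_\ell^*\Delta_\ell .
\]

\begin{lemma}\label{lem:quadratic}
Every admissible complete assignment $y$ satisfies
\[
F(y)\le\OPT+\lambda(y)+3n\sum_{\ell=2}^q
\Big(\frac{\Delta_\ell^2}{\mu_\ell^2}+\mu_\ell^2\Omega_\ell^2\Big)+nq\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi_\ell=\max\{0,|\Delta_\ell|-|s_\ell|\}$. We show by induction that
\begin{equation}\label{eq:start}
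t_\ell(y)\le t^*_\ell+[\ell\in K]\Delta_\ell+\sum_{k=2}^\ell\xi_k .
\end{equation}
This is clear for $\ell=1$. If it holds for $\ell-1$, the definitions of $S_\ell$
and $s_\ell$ give
\[
t_{\ell-1}(y)+P_{\ell-1}(y)\le u_\ell+s_\ell+\Delta_\ell+\sum_{k=2}^{\ell-1}\xi_k .
\]
Hence $t_\ell(y)\le u_\ell+\max\{0,s_\ell+\Delta_\ell\}+\sum_{k=2}^{\ell-1}\xi_k$.
Considering the cases $s_\ell>0$ and $s_\ell\le0$ separately, we see that
\[
\max\{0,s_\ell+\Delta_\ell\}\le\max\{0,s_\ell\}+[\ell\in K]\Delta_\ell+\xi_\ell .
\]
This proves (\ref{eq:start}).

Multiply (\ref{eq:start}) by $W_\ell(y)=W^*_\ell+\Omega_\ell$, sum over $\ell$, and
apply (\ref{eq:tail}). We obtain
\[
F(y)\le\OPT+\lambda(y)+\sum_{\ell\in K}\Omega_\ell\Delta_\ell
+2n\sum_{\ell=2}^q\frac{\xi_\ell}{\tau_\ell}.
\]
By the inequality of arithmetic and geometric means,
\[
\Omega_\ell\Delta_\ell\le\frac12\Big(\frac{\Delta_\ell^2}{\mu_\ell^2}
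+\mu_\ell^2\Omega_\ell^2\Big),\qquad
|\Delta_\ell|\le\frac{\Delta_\ell^2}{\rho_\ell^2\tau_\ell}
+\frac{\rho_\ell^2\tau_\ell}4 .
\]
The second inequality and (\ref{eq:guess}) give
$\xi_\ell/\tau_\ell\le\Delta_\ell^2/\mu_\ell^2+\eta^2/4$, and the lemma follows.
\end{proof}

\subsection{The dynamic program}

The dynamic program has stages $i=0,\dots,L$. At stage $i$ the jobs
$1,\dots,j_i$ have been assigned, and there is a current unit of time $\sigma_i$.
We start with $j_0=0$ and $\sigma_0=1$. If $\sigma_i<p_{j_i+1}$, the next step is a
\emph{doubling step}, with $j_{i+1}=j_i$ and $\sigma_{i+1}=2\sigma_i$. Otherwise it
is a \emph{job step}, with $j_{i+1}=j_i+1$ and $\sigma_{i+1}=\sigma_i$. The last job
is assigned in step $L$.

\begin{claim}\label{cl:scale}
We have $p_k\le\sigma_i$ for $k\le j_i$, and $w_k\le2/\sigma_i$ for $k>j_i$.
\end{claim}

\begin{proof}
The first statement holds by construction. Let $k>j_i$. There is a job
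$r\le j_i+1\le k$ with $\sigma_i\le2p_r$. The order of the jobs gives
$w_kp_r\le w_rp_k$, and hence $(w_kp_r)^2\le(w_kp_k)(w_rp_r)\le\OPT^2\le1$.
\end{proof}

We write a vector of $\mathbb R^{2(q-1)}$ as a list of pairs indexed by
$\ell=2,\dots,q$. We call the two entries of a pair its \emph{time coordinate} and
its \emph{weight coordinate}. The norm $\|\cdot\|$ is Euclidean. Put
$\beta_{i\ell}=\min\{\sigma_i,\mu_\ell\}$. For an assignment $x$ of the jobs
$1,\dots,j_i$ and a point $z\in\mathbb R^{2(q-1)}$, define
\begin{align*}
f_i(x)&=\big(S_\ell(x)/\beta_{i\ell},\ \mu_\ell W_\ell(x)\big)_{\ell=2}^q,\\
c(x)&=Q(x)+\sum_{\ell=2}^qu_\ell W_\ell(x),\\
\phi_i(x,z)&=c(x)+4n\,\|f_i(x)-z\|^2 .
\end{align*}
Let $\Gamma$ be the set of the points of $\eta\mathbb Z^{2(q-1)}$ in the box
\[
\mathcal B=\prod_{\ell=2}^q\Big([-2n/\rho_\ell,\,2n/\rho_\ell]\times
[-2\rho_\ell,\,2\rho_\ell]\Big).
\]
The corners of $\mathcal B$ belong to $\Gamma$. Since $\eta\le\rho_\ell\le1$,
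\begin{equation}\label{eq:grid}
|\Gamma|=\prod_{\ell=2}^q\Big(\frac{4n}{\rho_\ell\eta}+1\Big)
\Big(\frac{4\rho_\ell}{\eta}+1\Big)\le\Big(\frac{25n}{\eta^2}\Big)^{q-1}.
\end{equation}

Each stage has a table. Its cells are indexed by a vector of block sizes and a
point $z\in\Gamma$. A cell is either empty or holds one admissible assignment with
these block sizes. The tables are filled as follows.

\begin{enumerate}[1.]
\item At stage $0$, store the empty assignment at every $z\in\Gamma$.
\item For $i=0,\dots,L-1$, each assignment $x$ stored at a point $z$ of stage $i$
generates pairs $(x',z')$.
\begin{enumerate}[(a)]
\item In a job step, let $j=j_i+1$. For each block $k$ such that adding $j$ to
block $k$ of $x$ gives an admissible assignment $x'$, put
\[
z'=z+f_{i+1}(x')-f_i(x)
+\frac{w_j}{8n}\big(\beta_{i\ell}\,\psi_\ell(\chi_k),\ 0\big)_{\ell=2}^q .
\]
\item In a doubling step, put $x'=x$. For each $\ell$ with $\sigma_i<\mu_\ell$, the
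$\ell$th time coordinate of $z'$ is that of $2z-\frac32f_i(x)$. All other
coordinates of $z'$ are those of $z$.
\end{enumerate}
\item For each generated pair, \emph{offer} $x'$ to all cells of stage $i+1$ that
have the block sizes of $x'$ and a point $\hat z$ with
$\|\hat z-z'\|_\infty\le12Lq\eta$. A cell with point $\hat z$ keeps an offered
assignment that minimizes $\phi_{i+1}(\cdot,\hat z)$.
\end{enumerate}
The output is the best complete assignment found at stage $L$ over all guesses,
evaluated with the original weights.

\subsection{Analysis}

We first identify the cells to follow. Let $x_i^*$ be the restriction of $x^*$ to
the jobs $1,\dots,j_i$. Let $\omega^i_\ell$ be the total weight of the remaining
jobs that $x^*$ places in block $\ell$. Define
\[
\gamma_i=\Big(\beta_{i\ell}\big(\psi_\ell(\omega^i)+[\ell\in K]W_\ell^*\big),\
\frac{t_\ell^*-u_\ell}{\mu_\ell}\Big)_{\ell=2}^q,\qquad
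z_i^*=f_i(x_i^*)-\frac{\gamma_i}{8n}.
\]

\begin{claim}\label{cl:box}
The point $z_i^*$ lies in $\mathcal B$ for every $i$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:scale}, $S_\ell(x_i^*)\le n\sigma_i$. Also
$S_\ell(x_i^*)\le\sum_{k<\ell}P_k^*\le\tau_\ell$. So the $\ell$th time coordinate
of $f_i(x^*_i)$ lies between $0$ and $\max\{n,1/\rho_\ell\}\le n/\rho_\ell$. By
Claim~\ref{cl:scale} again, $|\psi_\ell(\omega^i)|\le2n/\sigma_i$, and by
(\ref{eq:guess}), $\mu_\ell W_\ell^*\le2\rho_\ell$. So the $\ell$th time coordinate
of $\gamma_i$ has absolute value at most $2n+2\le4n$. Hence that of $z_i^*$ has
absolute value at most $n/\rho_\ell+1/2$.

By (\ref{eq:guess}), the $\ell$th weight coordinate of $f_i(x_i^*)$ lies in
$[0,2\rho_\ell]$, and that of $\gamma_i$ lies in $[0,\rho_\ell]$.
\end{proof}

Consequently, we can fix points $\hat z_i\in\Gamma$ with
\begin{equation}\label{eq:near}
\|\hat z_i-z_i^*\|_\infty\le\eta/2,\qquad\text{and hence}\qquad
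\|\hat z_i-z_i^*\|\le\eta\sqrt q .
\end{equation}

Call an assignment $x$ of the jobs $1,\dots,j_i$ \emph{compatible} if it is
admissible and has the same block sizes as $x_i^*$. Extending such an $x$ by the
decisions of $x^*$ gives an admissible complete assignment $\bar x$. We measure
the quality of $x$ by
\begin{equation}\label{eq:E}
E_i(x)=\lambda(\bar x)+4n\,\|f_i(x)-f_i(x_i^*)\|^2+nq\eta^2 .
\end{equation}

\begin{lemma}\label{lem:E}
Every compatible assignment $x$ of stage $i$ satisfies
\begin{enumerate}[(i)]
\item $E_i(x)\ge F(\bar x)-\OPT$ and $E_i(x)\ge n\|f_i(x)-f_i(x_i^*)\|^2$;
\item $E_i(x)=\phi_i(x,z_i^*)-\phi_i(x_i^*,z_i^*)+nq\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_\ell$ and $\Omega_\ell$ refer to $y=\bar x$, and put
$d=f_i(x)-f_i(x_i^*)$. The assignments $\bar x$ and $x^*$ agree after job $j_i$, so
$d=(\Delta_\ell/\beta_{i\ell},\,\mu_\ell\Omega_\ell)_{\ell=2}^q$. Since
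$\beta_{i\ell}\le\mu_\ell$, Lemma~\ref{lem:quadratic} gives
\[
E_i(x)\ge F(\bar x)-\OPT+n\|d\|^2 .
\]
Together with $F(\bar x)\ge\OPT$, this proves (i).

For (ii), the definition of $Q$ and (\ref{eq:change}) give
\begin{align*}
Q(\bar x)-Q(x^*)&=Q(x)-Q(x_i^*)
+\sum_{\ell=1}^q\omega_\ell^i\big(P_\ell(x)-P_\ell(x_i^*)\big)\\
&=Q(x)-Q(x_i^*)+\sum_{\ell=2}^q\psi_\ell(\omega^i)\Delta_\ell .
\end{align*}
It follows that $\lambda(\bar x)=c(x)-c(x_i^*)+\langle\gamma_i,d\rangle$. By the
definition of $z_i^*$,
\[
4n\|f_i(x)-z_i^*\|^2-4n\|f_i(x_i^*)-z_i^*\|^2
=4n\|d\|^2+\langle\gamma_i,d\rangle .
\]
These two identities prove (ii).
\end{proof}

By part (ii), a cell placed exactly at $z_i^*$ would keep the offer with the
smallest $E_i$. The next lemma uses part (i) to bound the loss from using
$\hat z_i$ instead.

\begin{lemma}\label{lem:invariant}
For $i=0,\dots,L$, the cell of stage $i$ with the block sizes of $x_i^*$ and the
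point $\hat z_i$ holds an assignment $x_i$, and
\[
\sqrt{E_i(x_i)}\le(8i+1)\,\eta\sqrt{nq}.
\]
\end{lemma}

\begin{proof}
For $i=0$ the cell holds the empty assignment, for which $E_0=nq\eta^2$. Assume
the statement for some $i<L$. Let $(x',z')$ be the pair generated by $x_i$ at
$\hat z_i$, where in a job step we choose the block $k=x^*(j_i+1)$. Then $x'$ is
compatible, and its extension by $x^*$ is $\bar x_i$. Since
$\beta_{i+1,\ell}\ge\beta_{i\ell}$, definition (\ref{eq:E}) shows that
\begin{equation}\label{eq:monotone}
E_{i+1}(x')\le E_i(x_i).
\end{equation}
We check that $x'$ is offered at the point $\hat z_{i+1}$.

\smallskip
\noindent\emph{Case 1: a job step.} Let $j=j_i+1$. We have
$\beta_{i+1,\ell}=\beta_{i\ell}$, $\omega^{i+1}=\omega^i-w_j\chi_k$, and
$f_{i+1}(x')-f_i(x_i)=f_{i+1}(x^*_{i+1})-f_i(x_i^*)$. Therefore
$z'-z^*_{i+1}=\hat z_i-z_i^*$, and (\ref{eq:near}) gives
$\|z'-\hat z_{i+1}\|_\infty\le\eta$.

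\smallskip
\noindent\emph{Case 2: a doubling step.} Both $\sigma_i$ and $\mu_\ell$ are powers
of two. So $\beta_{i\ell}$ is doubled if $\sigma_i<\mu_\ell$, and it is unchanged
otherwise. In a time coordinate where it is doubled, $f_i(x_i^*)$ is halved and
$\gamma_i$ is doubled. In such a coordinate $z^*_{i+1}$ agrees with
\[
\tfrac12f_i(x_i^*)-2\big(f_i(x_i^*)-z_i^*\big)=2z_i^*-\tfrac32f_i(x_i^*),
\]
and in the other coordinates it agrees with $z_i^*$. By Lemma~\ref{lem:E}(i) and the
induction hypothesis, $\|f_i(x_i)-f_i(x_i^*)\|\le(8i+1)\eta\sqrt q$. With
(\ref{eq:near}) and $i\le L-1$, we get
\[
\|z'-\hat z_{i+1}\|_\infty\le\eta+\tfrac32(8i+1)\eta\sqrt q+\tfrac12\eta
\le12Lq\eta .
\]

In both cases the cell of stage $i+1$ receives $x'$. So it ends up holding a
compatible assignment $x_{i+1}$ with
\[
\phi_{i+1}(x_{i+1},\hat z_{i+1})\le\phi_{i+1}(x',\hat z_{i+1}).
\]
Up to a term independent of $x$, the difference
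$\phi_{i+1}(x,z^*_{i+1})-\phi_{i+1}(x,\hat z_{i+1})$ equals
$8n\langle\hat z_{i+1}-z^*_{i+1},f_{i+1}(x)\rangle$. Write
$E=E_{i+1}(x_{i+1})$ and $E'=E_{i+1}(x')$. Lemma~\ref{lem:E}(ii) now gives
\[
E-E'\le8n\big\langle\hat z_{i+1}-z^*_{i+1},\,f_{i+1}(x_{i+1})-f_{i+1}(x')\big\rangle .
\]
By Lemma~\ref{lem:E}(i) and the triangle inequality, the second vector has norm
at most $(\sqrt E+\sqrt{E'})/\sqrt n$. Using (\ref{eq:near}), we obtain
\[
E-E'\le8\eta\sqrt{nq}\,\big(\sqrt E+\sqrt{E'}\big).
\]
Hence $\sqrt E\le\sqrt{E'}+8\eta\sqrt{nq}$, and (\ref{eq:monotone}) completes the
induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Every complete assignment defines a feasible schedule. For the correct guess,
the assignment $x_L$ of Lemma~\ref{lem:invariant} is complete. By
Lemma~\ref{lem:E}(i), (\ref{eq:eta}) and $\OPT>1/2$,
\[
F(x_L)\le\OPT+81L^2nq\eta^2\le\OPT+\eps/2\le(1+\eps)\OPT .
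\]

It remains to bound the running time. There are $|I|^{O(q)}$ guesses, and each
has $L+1=O(|I|)$ stages. The bound (\ref{eq:grid}) holds for every guess, correct
or not. So a table has at most $(n+1)^q(25n/\eta^2)^{q-1}$ cells, where
$1/\eta^2<648L^2nq/\eps$ by the choice of $\eta$. Each cell makes at most
$q(24Lq+1)^{2(q-1)}=|I|^{O(q)}$ offers. Since $\log(1/\eps)=O(|I|)$, all numbers
and cell indices have polynomial length, and an offer is processed in time
$|I|^{O(1)}$. The total is $|I|^{O(q)}(1/\eps)^{q-1}$.
\end{proof}

\section{Conclusion}

For equal resource requirements and any fixed number $q\ge2$ of supplies, we have
shown that the best exponent of $1/\eps$ in an FPTAS is $q-1$, unless SETH fails.
The lower bound needs neither weights nor a high-multiplicity encoding.

We have not tried to optimize the factor $|I|^{O(q)}$ in
Theorem~\ref{thm:fptas}. It is open whether it can be replaced by a function of
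$q$ times a polynomial of fixed degree. Our lower bounds carry over to
high-multiplicity input with arbitrarily many job classes, but our algorithm
handles the jobs one at a time. We do not know whether the exponent $q-1$ can be
achieved for such input.

\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2022)]{ABHS22}
Abboud, A., Bringmann, K., Hermelin, D., \& Shabtay, D. (2022).
SETH-based lower bounds for Subset Sum and Bicriteria Path.
\emph{ACM Transactions on Algorithms}, 18(1). arXiv:1704.04546.

\bibitem[Agarwal et~al.(2004)]{AHV04}
Agarwal, P.~K., Har-Peled, S., \& Varadarajan, K.~R. (2004).
Approximating extent measures of points.
\emph{Journal of the ACM}, 51, 606--635.

\bibitem[B\'erczi et~al.(2024)]{BKO24}
B\'erczi, K., Kir\'aly, T., \& Omlor, S. (2024).
Scheduling with non-renewable resources: minimizing the sum of completion times.
\emph{Journal of Scheduling}, 27, 151--164. arXiv:1911.12138.

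\bibitem[Bringmann et~al.(2026)]{BDW26}
Bringmann, K., D\"urr, A., \& W\c{e}grzycki, K. (2026).
Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing
and multi-machine scheduling. arXiv:2603.12999.

\bibitem[Carlier(1984)]{Carlier84}
Carlier, J. (1984).
\emph{Probl\`emes d'ordonnancements \`a contraintes de ressources: algorithmes et
complexit\'e}. Th\`ese d'\'etat, Universit\'e Paris 6.

\bibitem[Chan(2006)]{Chan06}
Chan, T.~M. (2006).
Faster core-set constructions and data-stream algorithms in fixed dimensions.
\emph{Computational Geometry}, 35, 20--35.

\bibitem[Cormen et~al.(2009)]{CLRS09}
Cormen, T.~H., Leiserson, C.~E., Rivest, R.~L., \& Stein, C. (2009).
\emph{Introduction to Algorithms} (3rd ed.). MIT Press.

\bibitem[Dudley(1974)]{Dudley74}
Dudley, R.~M. (1974).
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10, 227--236.

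\bibitem[Gy\"orgyi and Kis(2020)]{GK20}
Gy\"orgyi, P., \& Kis, T. (2020).
New complexity and approximability results for minimizing the total weighted
completion time on a single machine subject to non-renewable resource
constraints. arXiv:2004.00972.

\bibitem[Hashimoto and Mizuno(2022)]{HM22}
Hashimoto, S., \& Mizuno, S. (2022).
A 3-approximation list scheduling algorithm for a single-machine scheduling
problem with a non-renewable resource and total weighted completion time
criterion. \emph{Journal of the Operations Research Society of Japan}, 65,
151--171.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
Impagliazzo, R., \& Paturi, R. (2001).
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62, 367--375.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R., \& Zane, F. (2001).
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63, 512--530.

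\bibitem[Kis(2015)]{Kis15}
Kis, T. (2015).
Approximability of total weighted completion time with resource consuming jobs.
\emph{Operations Research Letters}, 43, 595--598.

\bibitem[Lee and Liman(1992)]{LL92}
Lee, C.-Y., \& Liman, S.~D. (1992).
Single machine flow-time scheduling with scheduled maintenance.
\emph{Acta Informatica}, 29, 375--382.

\bibitem[Smith(1956)]{Smith56}
Smith, W.~E. (1956).
Various optimizers for single-stage production.
\emph{Naval Research Logistics Quarterly}, 3, 59--66.

\bibitem[Woeginger(2000)]{Woeginger00}
Woeginger, G.~J. (2000).
When does a dynamic programming formulation guarantee the existence of a fully
polynomial time approximation scheme (FPTAS)?
\emph{INFORMS Journal on Computing}, 12, 57--74.

\end{thebibliography}

\end{document}
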